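\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Two-sided bounds on binomial and Poisson tail conditional expectations, with applications to tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give closed-form upper and lower bounds on the tail conditional expectation of binomial and Poisson random variables at integer thresholds that are at least the mean. The constant in the error term is best possible. For the same thresholds we deduce a lower bound on the tail probability that is always within $1\%$ of the truth, and whose relative error is also at most $1/(12\sigma^2)$, where $\sigma^2$ is the variance. In the binomial case, for thresholds below the number of trials, it exceeds the lower bounds of Pelekis, McKay, Zubkov--Serov and Zhu--Li--Hayashi. We also prove the conjecture of Zhu, Li and Hayashi that their lower bound is tight within the factor $180451625/143327232$.
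\end{abstract}

\section{Prologue and main results}

We write $X\sim\Bin(n,p)$ for a binomial random variable with $n$ trials and success probability $p\in(0,1)$, and $Y\sim\Poi(\mu)$ for a Poisson random variable with mean $\mu>0$. Put
\[ q=1-p,\qquad \sigma^2=npq,\qquad b_k=\PP[X=k],\qquad d_k=k-np,\qquad a_k=(n-k)p, \]
and let $V_k=\EE[(X-k)^2]=\sigma^2+d_k^2$. The standard normal distribution function is $\Phi$, and $M(x)=e^{x^2/2}\int_x^\infty e^{-t^2/2}\,dt$ is its Mills ratio. This article concerns non-asymptotic estimates of $\EE[X\mid X\ge k]$ and $\PP[X\ge k]$ for integers $k$ with $np\le k\le n-1$, and their Poisson analogues.

The textbook lower bound (see \cite[Section 4.7]{Ash}) keeps one term of the tail:
\begin{equation}\label{ash}
\PP[X\ge k]\ \ge\ b_k\ \ge\ \frac{\exp(-nD(k/n\|p))}{\sqrt{8k(1-k/n)}},
\end{equation}
where $D$ is the Kullback--Leibler divergence between Bernoulli laws. Pelekis \cite{Pelekis} proposed to bound tails from below by bounding tail conditional expectations from above. For $np<k\le n-1$ and $\ell=\lfloor d_k/q\rfloor$, his main theorem states that
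\begin{equation}\label{pel}
\EE[X\mid X\ge k]\le k+\frac{a_k}{d_k+p},\qquad
\PP[X\ge k]\ge\frac{p^{2(\ell+1)}}{2}\binom{n}{\ell+1}\Big/\binom{k}{\ell+1}.
\end{equation}
Both estimates can lose an unbounded factor. For instance, next to the mean the expected excess over $k$ has order $\sigma$, while \eqref{pel} gives order $\sigma^2$. Bounds of the right order for $k=\lceil np\rceil$ appear in \cite{AiPelekis,PelekisRamon}.

The strongest explicit lower bounds on the tail that we know to hold in the whole range are the following three; see \cite{Bahadur,Ferrante} for related estimates. McKay \cite{McKay} proved
\begin{equation}\label{mckay}
\PP[X\ge k]\ge \frac{kq\,b_k}{\sigma}\,M(d_k/\sigma),
\end{equation}
with a loss of at most a factor $\exp(\min\{\sqrt{\pi/8}/\sigma,\,1/d_k\})$. Zubkov and Serov \cite{ZS} proved
\begin{equation}\label{zs}
\PP[X\ge k]\ge 1-\Phi\Big(\sqrt{2nD(k/n\|p)}\Big).
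\end{equation}
At $k=np$ both have relative error of order $1/\sigma$. Zhu, Li and Hayashi \cite{ZLH}, who also use conditional expectations, proved an inequality which for upper tails reads
\begin{equation}\label{zlh}
\PP[X\ge k]\ge b_kL_k,\qquad L_k=\frac{1-d_k+\sqrt{(1+d_k)^2+4a_k}}{2}.
\end{equation}
They showed that it loses less than a factor $2$, and conjectured that it loses at most a factor $180451625/143327232=1.259018\ldots$.

Our main result determines the correct denominator in the first bound of \eqref{pel}, up to an additive error of at most $\frac23V_k^{-1/2}$. Define
\begin{equation}\label{defW}
\alpha=\frac{1+p}{3},\qquad A_k=a_k+\alpha d_k,\qquad x_k=\frac{d_k}{\sqrt{A_k}},\qquad
W_k=\alpha+\frac{\sqrt{A_k}\,M(x_k)}{1-x_kM(x_k)},
\end{equation}
and
\begin{equation}\label{defB}
B_k=b_k\left(1+\frac{a_k}{d_{k+1}+a_{k+1}/W_{k+1}}\right).
\end{equation}

\begin{theorem}\label{main}
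Let $X\sim\Bin(n,p)$ and let $k$ be an integer with $np\le k\le n-1$. Then $W_k>d_k+p$, $W_k^2\ge V_k$, and
\begin{equation}\label{tce}
k+\frac{a_k}{W_k+\frac{2}{3W_k}}\ <\ \EE[X\mid X\ge k]\ <\ k+\frac{a_k}{W_k}.
\end{equation}
Furthermore,
\begin{equation}\label{tail}
B_k\ \le\ \PP[X\ge k]\ \le\ \left(1+\min\left\{\frac1{100},\frac1{12V_k}\right\}\right)B_k .
\end{equation}
Neither $2/3$ in \eqref{tce} nor $1/12$ in \eqref{tail} can be replaced by a smaller absolute constant.
\end{theorem}

Thus \eqref{tce} improves the first bound in \eqref{pel}, and gives the expected excess over $k$ with relative error at most $2/(3V_k)$. In \eqref{tail} the factor $2$ of \cite{ZLH} becomes $1.01$, and McKay's error of order $V_k^{-1/2}$ becomes one of order $V_k^{-1}$. We do not claim that $1/100$ is optimal. Section \ref{sec:compare} shows that $B_k$ exceeds each of the lower bounds in \eqref{ash}--\eqref{zlh} for all admissible $n,p,k$.

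The upper bound in \eqref{tce} does not need identically distributed trials.

\begin{corollary}\label{hetero}
Let $S$ be a sum of $n$ independent Bernoulli random variables with $\EE[S]=np$. If $k$ is an integer with $np\le k\le n-1$ and $\PP[S\ge k]>0$, then $\EE[S\mid S\ge k]<k+a_k/W_k$.
\end{corollary}

The Poisson law corresponds to the value $p=0$ in our argument.

\begin{theorem}\label{poisson}
Let $Y\sim\Poi(\mu)$ and let $k\ge\mu$ be an integer. Define $W_k$ and $B_k$ by \eqref{defW} and \eqref{defB}, with $\alpha=1/3$, $a_j=\mu$, $d_j=j-\mu$ and $b_j=\PP[Y=j]$, and put $V_k=\mu+d_k^2$. Then \eqref{tce} and \eqref{tail} hold with $Y$ in place of $X$. The constants $2/3$ and $1/12$ are again best possible.
\end{theorem}

Finally, we find the exact worst case of \eqref{zlh}. The constants are those proposed in \cite[Section 6]{ZLH}, where special cases are proved.

\begin{theorem}\label{conj}
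Let $X\sim\Bin(n,p)$ and let $k$ be an integer with $np\le k\le n-1$. Then
\[ \PP[X\ge k]<C\,b_kL_k,\qquad C=\frac{180451625}{143327232}. \]
If $k\ge np+1$, then $C$ may be replaced by $\sqrt{\pi/2}$. Both constants are best possible.
\end{theorem}

To prove Theorem \ref{main} we express the conditional expectation through an integral, and make part of the exponent exactly Gaussian by a change of variables. Such substitutions are standard in uniform asymptotics \cite{Temme} and also underlie \cite{ZS}. The point here is that the substitution can be bounded globally, from both sides, by polynomials. The lower polynomial is quadratic, so the resulting integral is still Gaussian.

\section{Proof of Theorem \ref{main}}\label{sec:main}

We will often use the identities $kq=d_k+a_k$ and $\sigma^2=a_k+pd_k$. For $p\in[0,1)$ and $s\ge0$, define
\[ H(s)=\int_0^s\frac{1-e^{-qt}}{1-pe^{-qt}}\,dt . \]
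The first equality in the next lemma is de Moivre's identity (see \cite{DZ}), and the second is a form of the beta integral.

\begin{lemma}\label{integral}
For every integer $k$ with $np\le k\le n$,
\[ J_k:=\frac{1}{\EE[X\mid X\ge k]-np}=\frac{\PP[X\ge k]}{kq\,b_k}=\int_0^\infty e^{-d_ks-a_kH(s)}\,ds . \]
If $k\le n-1$, then $\PP[X\ge k]=b_k(1+a_kJ_{k+1})$.
\end{lemma}

\begin{proof}
We have $(j+1)qb_{j+1}=a_jb_j$, and hence $(j-np)b_j=jqb_j-(j+1)qb_{j+1}$. Summing over $j\ge k$ gives the first equality. Applied at $k+1$, it gives the last assertion. Next, substitute $t=pe^{-qs}$ in $\PP[X\ge k]=k\binom nk\int_0^pt^{k-1}(1-t)^{n-k}\,dt$ to get
\[ J_k=\int_0^\infty e^{-kqs}\Big(\frac{1-pe^{-qs}}{q}\Big)^{n-k}ds . \]
This is the stated integral, because $H(s)=s-\frac1p\log\frac{1-pe^{-qs}}{q}$.
\end{proof}

The function $H$ is analytic, increases to infinity, and satisfies $H(s)\sim s^2/2$ at $0$ and $H'(s)>0$ for $s>0$. So the equation $H(s(z))=z^2/2$ defines a smooth increasing bijection $s(z)$ of $[0,\infty)$ with $s'(0)=1$. Put
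\[ \Delta(z)=s(z)-z-\frac{\alpha z^2}{2}. \]
The following lemma is the main ingredient of the proof.

\begin{lemma}\label{key}
For $p\in[0,1)$ and $z>0$,
\[ 0<\Delta(z)\le\frac{z^3}{36}+\frac{z^4}{240}\qquad\text{and}\qquad s(z)\le z+\frac{z^2}{2}. \]
Moreover, $\Delta(z)\sim(1-pq)z^3/36$ as $z\to0$.
\end{lemma}

\begin{proof}
Let $\psi(z)=s'(z)=z/H'(s(z))$. Since $H'<1$, we have $\psi(z)>z$. Direct differentiation gives $H''=(1-H')(1-pH')$. Taking the logarithmic derivative of $\psi$, we find $\mathcal R\psi=0$, where
\[ \mathcal R\phi:=z\phi'-\phi+\phi(\phi-z)(\phi-pz). \]
Let $\phi$ be a polynomial with $\phi(0)=1$, and let $w=\phi-\psi$. Then $\mathcal R\phi=zw'+\beta w$ for a smooth function $\beta$ with $\beta(0)=2$. With $G(z)=z^2\exp\int_0^z\frac{\beta(t)-2}{t}\,dt$, this reads $(Gw)'=(G/z)\,\mathcal R\phi$. So if $\mathcal R\phi$ has a constant sign on $(0,z_0]$, then $\phi-\psi$ has the same sign there.

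Take $\phi=1+\alpha z$, so that $\mathcal R\phi=\phi(\phi-z)(\phi-pz)-1$. For $0<z\le1/(1-\alpha)$ the three factors are non-negative, are not all equal, and have sum $3$. By the AM--GM inequality $\mathcal R\phi<0$, and hence $\psi>\phi$. For larger $z$ we have $\psi>z>\phi$. Integration gives $\Delta>0$.

Now take $\phi=1+\alpha z+v(z)$. Expanding,
\begin{equation}\label{expand}
\mathcal R\phi=zv'+2v+3v^2+v^3-\frac{1-pq}{3}(1+v)z^2-\frac{2-3p-3p^2+2p^3}{27}\,z^3 .
\end{equation}
For $v=z^2/12+z^3/60$ this is at least
\[ zv'+2v+3v^2-\frac{(1+v)z^2}{3}-\frac{2z^3}{27}\ \ge\ z^3\Big(\frac1{108}-\frac{z}{144}+\frac{z^2}{360}\Big)>0, \]
since the quadratic has negative discriminant. Integrating $\psi\le\phi$ gives the upper bound on $\Delta$. Similarly, $\mathcal R(1+z)=(1+z)(1+qz)-1>0$ gives the bound on $s$. Finally, the coefficient of $z^2$ in \eqref{expand} with $\phi=\psi$ shows that $\Delta'(z)\sim(1-pq)z^2/12$.
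\end{proof}

We next collect some facts on Gaussian integrals. For $d\ge0$ and $A>0$, let
\[ I_j=\int_0^\infty z^je^{-dz-Az^2/2}\,dz,\qquad t_0=\frac1{I_0},\qquad t_j=\frac{jI_{j-1}}{I_j}\quad(j\ge1), \]
and let $\tau_j=\frac12\big(d+\sqrt{d^2+4jA}\big)$. The inequalities in the next lemma are of the classical Birnbaum--Sampford type \cite{Birnbaum,Sampford}.

\begin{lemma}\label{gauss}
For $j\ge1$ we have $t_{j-1}t_j=dt_j+jA$, $\ t_{j-1}\le t_j$, and $\tau_j\le t_j\le\tau_{j+1}$.
\end{lemma}

\begin{proof}
Integration by parts gives $t_{j-1}=d+AI_j/I_{j-1}=d+jA/t_j$. The ratio $I_j/I_{j-1}$ increases with $j$ by the Cauchy--Schwarz inequality, so $t_{j-1}\le t_j$. Therefore $d+jA/t_j\le t_j\le d+(j+1)A/t_j$, which is the last claim.
\end{proof}

The numerical constants in Theorem \ref{main} come from the following estimates.

\begin{lemma}\label{three}
Let $\alpha\ge1/3$, $d\ge0$ and
\begin{equation}\label{cond}
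A\ge\max\{\alpha d,\ 1/3,\ 2\alpha^2\}.
\end{equation}
Put $\eta=1+3/(4t_5)$. Then:
\begin{enumerate}
\item[(a)] $\big(t_0t_1(t_1+\alpha)+d/3\big)\eta<t_2t_3t_4$;
\item[(b)] if $d\ge1$, then $8A(A+d^2)\eta\le t_1t_2t_3t_4$;
\item[(c)] if $d\ge1$, then $\frac{200}{3}\big(A-\frac13\big)\eta\le\big(t_1+\frac43+\frac{t_1}{A}\big)t_2t_3t_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma \ref{gauss} throughout. In particular, $t_2t_3t_4=(d^2+3A)t_4+4Ad$.

(a) Put $h=A^{-1/2}$, $x=hd$, $T_j=ht_j$ and $Q=(xT_1+1)(T_1+\alpha h)+xh^2/3$. Since $T_4=x+5/T_5$, the claim is equivalent to
\begin{equation}\label{goal}
Q-x^3-7x<\frac{1}{T_5}\Big(5x^2+15-\frac34hQ\Big).
\end{equation}
By \eqref{cond} we have $\alpha hx\le1$, $h\le\sqrt3$ and $\alpha h\le1/\sqrt2$. Together with $T_1^2\le xT_1+2$, the first of these gives
\[ Q\le(x^2+2)T_1+2x+\alpha h+xh^2/3 . \]

Suppose first that $x\ge\sqrt3$. Then $T_2\ge h\tau_2\ge x+1/x$, so $T_1\le x+2x/(x^2+1)$. Using $\alpha h\le1/x$ and $h\le3/x$, we get
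\[ Q\le x^3+\tfrac{13}{2}x+\tfrac4x\le x^3+\tfrac{47}{6}x . \]
The left side of \eqref{goal} is thus at most $\frac56x$. The bracket on the right is at least $\frac{11}{4}x^2-\frac{21}{8}\ge\frac{15}{8}x^2$, and $T_5\le h\tau_6\le2x$. So the right side is at least $\frac{15}{16}x$.

Suppose now that $x=\sqrt3\,y$ with $0\le y\le1$. By convexity, checking the two endpoints,
\[ T_1\le\tfrac{\sqrt3}{2}\big(y+\sqrt{y^2+8/3}\big)\le\sqrt3\,(0.82+0.64y). \]
Hence $Q\le\sqrt3\,\bar Q$, where $\bar Q=1.92y^3+2.46y^2+4.28y+2.05$. The bracket in \eqref{goal} is at least
\[ N:=15y^2+15-\tfrac94\bar Q=10.3875-9.63y+9.465y^2-4.32y^3>0 . \]
Also $1/T_5\ge(\sqrt{x^2+24}-x)/12\ge\sqrt3\,(4-y)/18$. So \eqref{goal} follows from
\[ (4-y)N-18(\bar Q-3y^3-7y)=4.65+0.0525y+3.21y^2-7.305y^3+4.32y^4>0, \]
which holds because $4.65+3.21y^2\ge7.86y^3$.

(b) Put $v=d/\tau_4\in(0,1)$, so that $4A=\tau_4^2(1-v)$ and $\eta\le1+v$. Concavity of $j\mapsto\tau_j$ gives $\tau_2\ge(d+\tau_4)/2$. Hence $t_1t_2\ge d\tau_2+2A\ge\tau_4^2(1+v^2)/2$, while $t_3t_4\ge\tau_4^2$. Since $8A(A+d^2)=\tau_4^4(1-v)(1-v+4v^2)/2$, the claim follows from
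\[ 1+v^2-(1-v^2)(1-v+4v^2)=v\Big((2v-1)^2\big(v+\tfrac34\big)+\tfrac14\Big)\ge0 . \]

(c) Put $y=\sqrt A\ge1/\sqrt3$. From $t_j\ge\frac12+\sqrt j\,y$ and $d\ge1$ we obtain
\begin{align*}
t_1t_2&\ge2y^2+1.4y+0.5, & t_2t_3t_4&\ge6y^3+5.5y^2+2y+0.5,\\
t_3t_4&\ge4y^2+2y+0.5, & t_1/A&\ge1/y+1/(2y^2).
\end{align*}
So the right side of (c) is at least $8y^4+17.6y^3+19y^2+12.8y+5.6$. Next, $t_5\ge2.2y+0.5$ and $50(y^2-\frac13)\le(26y-13)(2.2y+0.5)$, the difference being a quadratic with negative discriminant. So the left side of (c) is at most $67y^2+26y-35$. The difference of the two polynomials equals
\[ (y-1.2)^2(8y^2+36.8y+28.8)+2.928y-0.872>0.\qedhere \]
\end{proof}

We can now bound the tail conditional expectation.

\begin{proof}[Proof of Theorem \ref{main} (First statement)]
Drop the index $k$ from $a,d,A,W,J$. We first check \eqref{cond}. Clearly $A\ge\alpha d$. If $p\le1/2$, then $\alpha\le1/2$ and
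\[ A\ge\alpha(d+2a)=\alpha(kq+(n-k)p)\ge\alpha\ge\max\{1/3,2\alpha^2\}. \]
If $p\ge1/2$, then $A\ge p\ge\max\{1/3,2\alpha^2\}$.

With $x=d/\sqrt A$ we have $I_0=M(x)/\sqrt A$ and $I_1=(1-xM(x))/A$. Therefore
\begin{equation}\label{WI}
W=\alpha+t_1,\qquad \frac1{I_1}=t_0t_1=dt_1+A=dW+a .
\end{equation}
It follows that $W^2\ge t_0t_1+2\alpha d\ge d^2+a+3\alpha d\ge V_k$. To see that $W>d+p$, put $r=t_1-d>0$. Then $r(r+d)\ge A\ge p+\alpha d$. As $p-\alpha\le\alpha$, this excludes $r\le p-\alpha$.

Define $W^*$ by $\EE[X\mid X\ge k]=k+a/W^*$, so that $J=W^*/(dW^*+a)$. We must show that $0<W^*-W<2/(3W)$. Let $Z$ have density $ze^{-dz-Az^2/2}/I_1$ on $(0,\infty)$. By Lemma \ref{key},
\begin{equation}\label{eps}
0<\EE[\Delta(Z)]\le\frac{1}{I_1}\Big(\frac{I_4}{36}+\frac{I_5}{240}\Big)=\frac{2\eta}{3t_2t_3t_4}=:\varepsilon .
\end{equation}
Since $\int_0^\infty(d+aH'(s))e^{-ds-aH(s)}\,ds=1$, Lemma \ref{integral} and the substitution $s=s(z)$ give
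\begin{equation}\label{basic}
1-dJ=a\int_0^\infty ze^{-d\cdot s(z)-az^2/2}\,dz=aI_1\,\EE\big[e^{-d\Delta(Z)}\big].
\end{equation}
The left side equals $a/(dW^*+a)$. For $d>0$, comparison with \eqref{WI} yields
\[ W^*-W=\frac{1}{dI_1}\left(\frac{1}{\EE[e^{-d\Delta(Z)}]}-1\right). \]
For $d=0$ we have $I_1=1/a$, and integration by parts gives $J=\EE[s(Z)]$ and $WI_1=\EE[Z+\alpha Z^2/2]$. Hence $W^*-W=\EE[\Delta(Z)]/I_1$. In both cases $W^*>W$.

Lemma \ref{three}(a) says precisely that $W\varepsilon/I_1<\frac23(1-d\varepsilon/2)$. In particular $d\varepsilon<2$. By Jensen's inequality, \eqref{eps}, and the bound $e^u-1\le u/(1-u/2)$ for $0\le u<2$, we conclude that
\[ W^*-W\le\frac{\varepsilon}{I_1(1-d\varepsilon/2)}<\frac{2}{3W}.\qedhere \]
\end{proof}

The tail estimate comes from the same computation at the threshold $k+1$.

\begin{proof}[Proof of Theorem \ref{main} (Second statement)]
If $k=n-1$, then $J_n=1/d_n$ and $B_k=\PP[X\ge k]$. Assume $k\le n-2$. Now let $a,d,A,W,J$ and the quantities derived from them refer to the threshold $k+1$. Thus $d\ge1$, $a_k=a+p$, and \eqref{cond} holds.

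By \eqref{WI} we have $B_k=b_k(1+a_kWI_1)$ and $1-dWI_1=aI_1$. So \eqref{basic} and \eqref{eps} give
\[ 0<J-WI_1=\frac{aI_1}{d}\,\EE\big[1-e^{-d\Delta(Z)}\big]\le aI_1\varepsilon . \]
By Lemma \ref{integral}, the relative error $\delta=\PP[X\ge k]/B_k-1$ satisfies
\begin{equation}\label{delta}
0<\delta=\frac{a_k(J-WI_1)}{1+a_kWI_1}\le\frac{2a\eta}{3\,(W+t_0t_1/a_k)\,t_2t_3t_4}.
\end{equation}
Since $a\le A$ and $W\ge t_1$, Lemma \ref{three}(b) gives $\delta\le1/(12(A+d^2))$. This is at most $1/(12V_k)$, because $V_k=a+pd+(d-1)^2\le A+d^2$.

For the uniform bound, note that $a\le A-\alpha\le A-\frac13$. As $p=3\alpha-1$, $A\ge\alpha$ and $\frac13\le\alpha\le\frac23$, we also have
\[ aa_k\le(A-\alpha)(A+2\alpha-1)\le A\big(A-\tfrac13\big)+\alpha\big(\tfrac13-\alpha\big)\le A\big(A-\tfrac13\big). \]
Together with $W\ge t_1+\frac13$ and $t_0t_1\ge t_1+A$, this shows that
\[ \frac Wa+\frac{t_0t_1}{aa_k}\ge\frac{t_1+4/3+t_1/A}{A-1/3}. \]
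Now \eqref{delta} and Lemma \ref{three}(c) give $\delta\le1/100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (Optimality of the constants)]
Take $n=k+1$, so that $W^*=nq+p$ at the threshold $k$, and let $p\to0$. In the limit $W^*=k+1$, $d=k$, $\alpha=1/3$ and $A=k/3$. For these values, as $k\to\infty$, Lemma \ref{gauss} gives successively
\[ t_3=k+O(1),\qquad t_2=k+1+O(k^{-1}),\qquad t_1=k+\frac23-\frac{2}{3k}+O(k^{-2}). \]
Hence $W(W^*-W)\to2/3$.

Next fix a rational $p$ and let $n\to\infty$ with $k=np$ an integer. At the threshold $k+1$ we have $d=1$ and $a\sim A\sim V_k$. Rescaling $z$ by $\sqrt A$, Lemma \ref{key} and dominated convergence give
\[ WI_1\sim I_0\sim\sqrt{\frac{\pi}{2a}},\qquad J-WI_1\sim\frac{1-pq}{36}\,aI_4\sim\frac{1-pq}{12a}\,I_0 . \]
By the equality in \eqref{delta}, $\delta V_k\to(1-pq)/12$. Since $p$ can be arbitrarily small, the constant $1/12$ is optimal.
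\end{proof}

It remains to treat unequal success probabilities. For the hypergeometric law at its mean, a comparison of the following kind appears in \cite[Lemma 2.8]{AiPelekis}.

\begin{proof}[Proof of Corollary \ref{hetero}]
Let $f(j)=(j-\EE[X\mid X\ge k])\mathbf 1_{\{j\ge k\}}$. It suffices to show that $\EE[f(S)]\le0$. Hoeffding \cite[Corollary 2.1]{Hoeffding} showed that, for given $n$ and $\EE[S]$, the maximum of $\EE[f(S)]$ is attained when all success probabilities other than $0$ and $1$ coincide. So assume that $S$ has this form.

If $S\le k$ almost surely, there is nothing to prove. Otherwise $S-k$ is distributed as $\Bin(k'+m',p')-k'$, where $1\le k'\le k$, $1\le m'\le n-k$ and $(k'+m')p'=k'-d_k$. For $0\le i\le m'$,
\[ \frac{\PP[S=k+i+1]}{\PP[S=k+i]}=\frac{m'-i}{m'+d_k}\cdot\frac{k'-d_k}{k'+i+1}. \]
This is non-decreasing in $k'$ and in $m'$, so it is at most the corresponding ratio for $X$. Thus $S$ given $S\ge k$ is smaller than $X$ given $X\ge k$ in the likelihood ratio order, and hence in expectation.
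\end{proof}

\section{Proof of Theorem \ref{poisson}}\label{sec:poisson}

Only Lemma \ref{integral} needs to be replaced. In this section $p=0$, so $H(s)=s-1+e^{-s}$.

\begin{lemma}\label{poiint}
For every integer $k\ge\mu$,
\[ J_k:=\frac{1}{\EE[Y\mid Y\ge k]-\mu}=\frac{\PP[Y\ge k]}{kb_k}=\int_0^\infty e^{-d_ks-\mu H(s)}\,ds, \]
and $\PP[Y\ge k]=b_k(1+\mu J_{k+1})$.
\end{lemma}

\begin{proof}
Sum $(j-\mu)b_j=jb_j-(j+1)b_{j+1}$ over $j\ge k$, and substitute $t=\mu e^{-s}$ in $\PP[Y\ge k]=\frac{1}{(k-1)!}\int_0^\mu t^{k-1}e^{-t}\,dt$. The last claim follows from $(k+1)b_{k+1}=\mu b_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}]
Lemma \ref{key} includes $p=0$, and \eqref{cond} holds because $A_k=(k+2\mu)/3$. The relations $a_k=a_{k+1}+p$ and $V_k=a_{k+1}+pd_{k+1}+d_k^2$ also hold with $p=0$. So the proofs of \eqref{tce} and \eqref{tail} apply unchanged, with Lemma \ref{poiint} in place of Lemma \ref{integral}.

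As $\mu\to0$ we have $\EE[Y\mid Y\ge k]-k\sim\mu/(k+1)$. This gives the same limits $W^*=k+1$, $d=k$, $A=k/3$ as before, so $2/3$ is optimal. For $\mu=k\to\infty$, the computation in Section \ref{sec:main} gives $\delta V_k\to1/12$.
\end{proof}

\section{Proof of Theorem \ref{conj}}\label{sec:conj}

Write $R=\PP[X\ge k]/b_k$ and $m=n-k$, and drop the index $k$ from $a,b,d,L$. We use the monotone form of l'H\^opital's rule: if $f(0+)=g(0+)=0$, $g'>0$ and $f'/g'$ is decreasing, then $f/g$ is decreasing. See \cite{Segura} for earlier applications of this rule to distribution functions.

\begin{lemma}\label{mono}
For fixed $n$ and $1\le k\le n-1$, the ratio $R/L$ is increasing in $p\in(0,k/n]$.
\end{lemma}

\begin{proof}
The number $L>1$ satisfies $L(L+d-1)=kq$. This implies $p(nL-k)=(L-1)(L+k)$ and, on differentiating in $p$, $L'=L(nL-k)/(L^2+kq)>0$. Also $b'=bd/(pq)$ and $(bR)'=kb/p$. Hence
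\[ \frac{(bL)'}{(bR)'}=\frac{d\cdot L}{kq}+\frac{pL'}{k}=1-\frac{(L-1)(L-q)}{kq}\cdot\frac{L^2}{L^2+kq}. \]
As $p$ increases, $L$ increases and $q$ decreases, so this expression decreases. Both $bL$ and $bR$ vanish as $p\to0$. Therefore $L/R$ is decreasing.
\end{proof}

At the endpoint $p=k/n$ we use Ramanujan's constants, whose relevance to this problem was observed in \cite{ZLH}. Define $\lambda_j$, $\theta_m$ and $\zeta_{k,n}$ by
\[ j!=\sqrt{2\pi j}\,(j/e)^je^{\lambda_j},\qquad \frac{e^m}{2}=\sum_{j<m}\frac{m^j}{j!}+\theta_m\frac{m^m}{m!}, \]
\[ \PP[\Bin(n,k/n)\ge k]=\tfrac12+\zeta_{k,n}\,\PP[\Bin(n,k/n)=k]. \]
By symmetry, $\zeta_{k,n}=1-\zeta_{n-k,n}$. We recall three known facts.

\begin{theorem}\label{known}
\begin{enumerate}
\item[(i)] (Robbins \cite{Robbins}) $\lambda_j-\lambda_{j+1}<\frac1{12j}-\frac1{12(j+1)}$ and $0<\lambda_j<\frac1{12j}$.
\item[(ii)] (Flajolet et al.\ \cite{FGKP}) $\theta_m=\frac13+\frac{4}{135(m+\kappa_m)}$ with $\frac2{21}\le\kappa_m\le\frac8{45}$.
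\item[(iii)] (Jogdeo and Samuels \cite{JS}) As $n$ increases from $2k$ to infinity, $\zeta_{k,n}$ decreases from $1/2$ to $\theta_k$. In particular, $1/3<\zeta_{k,n}<2/3$ for $1\le k\le n-1$.
\end{enumerate}
\end{theorem}

Put $\Lambda(t)=\frac12+\sqrt{t+1/4}$ and
\[ R_m=\sum_{j=0}^m\frac{m!}{(m-j)!\,m^j}=\sqrt{\pi m/2}\,e^{\lambda_m}+1-\theta_m . \]
The constant $C=1.2590184\ldots$ equals $R_{12}/\Lambda(12)$. The next lemma treats the limiting case $k\to\infty$ (compare \cite[Section 6]{ZLH}).

\begin{lemma}\label{limit}
We have $R_m\le C\Lambda(m)$ for all integers $m\ge1$. Moreover,
\[ \Psi_0(t):=C\Lambda(t)-\sqrt{\pi t/2}\,e^{1/(12t)}-\tfrac23>0\qquad\text{for all real } t\ge25 . \]
\end{lemma}

\begin{proof}
Let $\Psi(t)=\Psi_0(t)+4/(135t+24)$. By Theorem \ref{known}, $C\Lambda(m)-R_m\ge\Psi(m)$, so $\Psi_0(12)<\Psi(12)\le0$. For $u\ge\sqrt2$, the second derivative of $u\mapsto\Psi_0(u^2)$, multiplied by $u^3$, equals
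\[ \frac C4\Big(1+\frac1{4u^2}\Big)^{-3/2}-\sqrt{\frac\pi2}\,e^{1/(12u^2)}\Big(\frac16+\frac1{36u^2}\Big)\ge0.209\,C-0.189\sqrt{\frac\pi2}>0 . \]
The function $4/(135u^2+24)$ is also convex there. So $\Psi_0$ and $\Psi$ are convex functions of $\sqrt t$ for $t\ge2$. Evaluation gives
\[ \Psi(10)>8\cdot10^{-5},\qquad\Psi(13)>3\cdot10^{-5},\qquad\Psi_0(25)>10^{-3}. \]
By convexity, $\Psi>0$ on $[2,10]\cup[13,\infty)$ and $\Psi_0>0$ on $[25,\infty)$. It remains to note that $R_1=2<C\Lambda(1)$ and $R_{11}=4.852372\ldots<4.852385\ldots=C\Lambda(11)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conj} (First statement)]
By Lemma \ref{mono} we may take $p=k/n$. Then $a=km/n\ge1/2$, $L=\Lambda(a)$, and
\[ R=\sqrt{\pi a/2}\,e^{\lambda}+\zeta_{k,n},\qquad\lambda=\lambda_m+\lambda_k-\lambda_n . \]
Since $1/m=p/a$, $1/k=q/a$ and $1/n=pq/a$, Theorem \ref{known}(i) gives
\[ \lambda-\lambda_m<\frac{q^2}{12a},\qquad\lambda<\frac{1-pq}{12a}. \]
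If $a\ge25$, the claim follows from $\Psi_0(a)>0$. Assume $a<25$. We distinguish three cases, and use that $a(e^{c/a}-1)$ decreases in $a$ for $c>0$.

If $p\le1/2$, then $\zeta_{k,n}\le1/2$ and $ae^{2\lambda}\le a+\frac12(e^{1/3}-1)<a+\frac14$. Hence $R<\sqrt{\pi/2}\,L<CL$.

If $1/2<p\le3/4$, then $a\ge2/3$ and $1-pq\le13/16$, so $ae^{2\lambda}\le a+\frac23(e^{13/64}-1)<a+0.151$. The number $\gamma=2/3-C/2$ satisfies $\gamma^2/(C^2-\pi/2)<0.097$. By the Cauchy--Schwarz inequality,
\[ R-\frac C2<\sqrt{\frac\pi2}\sqrt{ae^{2\lambda}}+\gamma\le C\sqrt{ae^{2\lambda}+\frac{\gamma^2}{C^2-\pi/2}}<C\sqrt{a+\frac14}. \]

If $p>3/4$, then $m\le33$, $a>3/4$ and $\zeta_{k,n}=1-\zeta_{m,n}\le1-\theta_m$. Let $g=(1-\theta_m)/C-1/2$, which lies in $(0,0.03)$ by Theorem \ref{known}(ii), and put $f(v)=\log\big(\sqrt{1+v/4}-g\sqrt v\big)$. Lemma \ref{limit} says that $\sqrt{\pi/2}\,e^{\lambda_m}\le Ce^{f(1/m)}$, and it suffices to show that $\sqrt{\pi/2}\,e^{\lambda}<Ce^{f(1/a)}$. For $1/33\le v\le4/3$,
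\[ f'(v)\ge\frac{1}{1+v/4}\left(\frac18-\frac g2\sqrt{\frac1v+\frac14}\right)\ge\frac34\,(0.125-0.09)>\frac1{48}. \]
Since $q<1/4$, we get
\[ f(1/a)-f(1/m)\ge\frac{q}{48a}>\frac{q^2}{12a}>\lambda-\lambda_m, \]
as required.

For optimality, take $m=12$ and $p=k/n$, and let $k\to\infty$. Then $n-X$ converges in law to $\Poi(12)$, so $R/L\to R_{12}/\Lambda(12)=C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conj} (Second statement)]
By Lemma \ref{mono} we may take $d=1$. Then $L=\sqrt{a+1}$ and $R=(a+1)J_k$. By Lemma \ref{key}, for $z>0$,
\[ 1-e^{-s(z)}\le1-e^{-z-z^2/2}=\int_0^z(1+t)e^{-t-t^2/2}\,dt<\int_0^ze^{-t^2/2}\,dt . \]
Lemma \ref{integral} and integration by parts now give
\[ J_k=\int_0^\infty\big(1-e^{-s(z)}\big)aze^{-az^2/2}\,dz<\int_0^\infty e^{-(a+1)z^2/2}\,dz=\sqrt{\frac{\pi}{2(a+1)}} . \]
So $R<\sqrt{\pi/2}\,L$. The constant is optimal because $J_k>I_0\sim\sqrt{\pi/(2a)}$ as $a\to\infty$ with $d=1$.
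\end{proof}

\section{Comparisons}\label{sec:compare}

We now compare $B_k$ with the earlier lower bounds at each value of the parameters.

\begin{proposition}
Let $k$ be an integer with $np\le k\le n-1$. Then $B_k$ is strictly larger than the lower bounds in \eqref{ash}, \eqref{mckay}, \eqref{zs} and \eqref{zlh}. If $k>np$, it is also strictly larger than the lower bound in \eqref{pel}.
\end{proposition}

\begin{proof}
For \eqref{ash} this is clear, since $B_k>b_k$. In the next two paragraphs, $a,d,A,W,t_j,I_j$ refer to the threshold $k+1$.

\emph{The bound \eqref{zlh}.} The number $u=L_k-1>0$ solves $u(u+d)=a_k$. The number $r=a/W$ satisfies $r+d\le A/t_1+d=t_0<W$, so $r(r+d)<a_k$. Hence $r<u$, and $B_k/b_k=1+a_k/(d+r)>1+u$.

\emph{The bound \eqref{mckay}.} Let $g(z)=e^{-d_kz-a_kz^2/2}$, so that $\int_0^\infty(d_k+a_kz)g(z)\,dz=1$. As $\sigma^2\ge a_k\ge a$ and $1-z<e^{-z}$, the bound \eqref{mckay} divided by $b_k$ is at most
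\[ (d_k+a_k)\int_0^\infty g(z)\,dz=1+a_k\int_0^\infty(1-z)g(z)\,dz<1+a_k\int_0^\infty e^{-ds-as^2/2}\,ds . \]
The substitution $s=z+\alpha z^2/2\ge z$ shows that the last integral is at most $I_0+\alpha I_1=WI_1$. Finally, $1+a_kWI_1=B_k/b_k$.

For the two remaining bounds, put $\nu=k(n-k)/n$. We have $\frac12\le\nu\le\sigma^2+d_k\le V_k+\frac14$, so $V_k\ge\nu/2$. Bounding the minimum in \eqref{tail} by the geometric mean gives
\[ \PP[X\ge k]/B_k\le1+(600\nu)^{-1/2}. \]
On the other hand, Theorem \ref{known}(iii) and \eqref{ash} give
\begin{equation}\label{loss}
2\,\PP[\Bin(n,k/n)\ge k]\ge1+(18\nu)^{-1/2}.
\end{equation}
It is therefore enough to show that each of the two bounds loses at least a factor $1+(18\nu)^{-1/2}$.

\emph{The bound \eqref{zs}.} We argue as in \cite{ZS}. Put $f=k/n$ and $\rho=(f-p)/q$, which decreases in $p$. The quotient of the $p$-derivatives of the left and right sides of \eqref{zs} is a constant multiple of $\sqrt{D(f\|p)}/\rho$. Since
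\[ D(f\|p)=\log(1-\rho)-f\log(1-\rho/f)=\sum_{j\ge2}\frac{f^{1-j}-1}{j}\,\rho^j, \]
this quotient decreases in $p$. By l'H\^opital's monotone rule, so does the quotient of the two sides. Its value at $p=k/n$ is the left side of \eqref{loss}.

\emph{The bound \eqref{pel}.} Put $n'=n-\ell-1$ and $k'=k-\ell-1$, so that $0\le k'<n'p$. With $X_j\sim\Bin(j,p)$, Pelekis \cite[Corollary 2.3]{Pelekis} shows that
\[ \PP[X\ge k]=\PP[X_{n'}\ge k']\prod_{j=0}^{\ell}\frac{p(n-j)}{\EE[X_{n-j}\mid X_{n-j}\ge k-j]}. \]
For $j\le\ell$ we have $k-j\ge(n-j)p$, so the $j$th denominator is at most $n-j\le(k-j)/p$. Hence the bound in \eqref{pel} loses at least the factor $2\,\PP[X_{n'}\ge k']$. This factor equals $2$ if $k'=0$. Otherwise, apply \eqref{loss} to $(n',k')$, using $p>k'/n'$ and $k'(n'-k')/n'\le\nu$.
\end{proof}

For illustration, here are the rounded values for $n=10$, $p=1/2$ and $k=6$.
\begin{center}
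\begin{tabular}{c|c|ccccc}
$\PP[X\ge k]$ & $B_k$ & \eqref{zlh} & \eqref{mckay} & \eqref{zs} & \eqref{ash} & \eqref{pel}\\ \hline
$0.3770$ & $0.3765$ & $0.3552$ & $0.3140$ & $0.2628$ & $0.1866$ & $0.0469$
\end{tabular}
\end{center}

In the Poisson case, Pelekis \cite{Pelekis} proved that $\EE[Y\mid Y\ge k]\le k+\mu/(d_k+1)$. For small $\mu$ this can be smaller than the upper bound in \eqref{tce}. However, \eqref{tail} and Lemma \ref{poiint} also give $\EE[Y\mid Y\ge k]\le\mu+kb_k/B_k$, which always improves on it. Indeed, the comparison with \eqref{zlh} above applies with $a_k=\mu$, and yields
\[ \mu+\frac{kb_k}{B_k}<\mu+\frac{k}{L_k}=k+L_k-1<k+\frac{\mu}{d_k+1}. \]

\end{document}
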